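# Protecting Customers or Protecting Everyone in Anti-Malware Sandbox Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sandbox game of Sikdar et al., anti-malware (AM) commits to a randomized choice of sandbox, and malware (M) then decides in which environments to attack. AM counts only attacks on its customers, but its sandboxes also affect every other machine. We ask how low sandboxing can hold the *total* damage, and whether a self-interested AM gets there. Throughout, AM may tailor the sandbox to the host's type, and M breaks ties in AM's favor.

We determine the minimum total damage in every setting and give an explicit strategy that attains it. Now suppose that AM defends a fraction $D>1/2$ of all machines, and that each majority-defended type holds at most a fraction $(D-1/2)^2$ of all machines. We then determine the entire trade-off between the two goals, and with it the AM-optimal equilibrium. In these settings the goals can conflict, but total damage in that equilibrium is at most $20/19$ times the minimum. Without the size condition, computing AM's equilibrium utility exactly is NP-hard, whereas the minimum total damage can be compared with any rational target in polynomial time.

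## 1 Introduction

Anti-malware (AM) often runs a suspicious program in a sandbox before releasing it on a real machine. Malware (M) responds by inspecting its environment and sometimes hiding. If M cannot tell a sandbox from the machine it imitates, then hiding from the sandbox means hiding on all real machines of that type, including those that never installed AM. A vendor's sandboxes can therefore protect people who are not its customers.

Sikdar et al. [14] introduced a Stackelberg model of this interaction. They solved it when AM defends all machines, or at most half of them. For the general intermediate case, which they call *hard*, their algorithm solves $3^n$ non-convex programs, where $n$ is the number of machine types.

In the two solved cases, what is best for AM's customers is also best for the whole population. In between, AM has a reason to encourage attacks in environments where it has few customers, because sandboxes that imitate those environments then catch M. This suggests the following question:

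*How few machines in total can sandboxing hold M to, and does an AM that cares only about its customers achieve this?*

### 1.1 Our Contributions

Let $D>1/2$ and $U=1-D$ be the defended and undefended fractions. For a set $A$ of types, let $d(A)$ and $u(A)$ be its defended and undefended mass.

- **Minimum total damage, in every setting (Theorem 1).** The minimum is $U+s^2$ for the least $s>0$ such that some $m\in[s,\sqrt{U+s^2}]$ satisfies
$$d(A)+\Big(m-\sqrt{s^2+u(A)}\Big)_+^2\le U+2s^2+2sm\qquad\text{for all }A.$$
Only $n+1$ sets need checking. An explicit *ladder strategy* attains the minimum.

- **The exact trade-off, when types are small (Theorem 2).** In every setting, we bound customer damage from below in terms of total damage. The bound is attained if each majority-defended type has mass at most $(D-1/2)^2$, however unevenly AM is installed. The AM-optimal equilibrium then comes from a one-dimensional convex minimization.

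- **The goals conflict, but mildly (Example 1, Theorem 3).** Under the same size condition, it can happen that no strategy is optimal for both goals. However, the AM-optimal equilibrium exceeds the minimum total damage by a factor of at most $20/19$.

- **The selfish problem is hard in general (Theorem 4).** Without the size condition, computing AM's optimal equilibrium utility exactly is weakly NP-hard.

## 2 Related Work

**Sandbox games.** The closest work is [14], whose model we use unchanged. It observes that the class of programs it uses is NP-hard in general, but proves no hardness for the game. It does not study total damage as a goal for AM. Bulazel and Yener [5] survey sandbox evasion, and MacQueen et al. [12] study commitment to a random set of detection tools.

**Security externalities.** Aspnes et al. [2] compare selfish and socially optimal decisions to install anti-virus software. Here installation is fixed, and the externality comes from how the software behaves. In classical security games with subset-closed schedules, Korzhyk et al. [10] show that an optimal commitment is also a minimax strategy. Example 1 shows that this fails in sandbox games.

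**Imperfect recall.** M is an absent-minded decision maker in the sense of Piccione and Rubinstein [13]. Optimal play under imperfect recall is NP-hard in general [9, 15]. Chen et al. [6] study the testing of an agent that cannot distinguish tests from deployment. Tewolde et al. [16] compute such an agent's behavior against a fixed tester. We optimize the tester when only some deployments can be tested.

**Techniques.** The ladder draws on Landau's theorem on tournament scores [11]. The procedure that cuts it into pieces adapts a standard argument for the convex order; see Blackwell [4] and the shadows of Beiglböck and Juillet [3]. Certifying a quadratic inequality on a box by squares and products of the box constraints is also standard [1]. Our proofs use no outside result except the NP-hardness of Partition [8].

## 3 Modeling Total Damage and Customer Damage

**Settings.** There is a set $N$ of $n$ types. Type $i$ has mass $e_i$, of which $d_i$ is defended and $u_i=e_i-d_i$ is not. We write $e(A)=\sum_{i\in A}e_i$, and similarly for other vectors. Thus $e(N)=1$, $D=d(N)$ and $U=u(N)$. The *coverage* of type $i$ is $d_i/e_i$. Sort the types by decreasing coverage, with any types of mass zero last. A *prefix* is an initial segment of this order.

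**Strategies.** On a defended machine of type $i$, AM creates a sandbox of type $j$ with probability $\pi^i_j$. This is the *sophisticated* AM of [14]. We describe its strategy by the matrix $F_{ij}=d_i\pi^i_j$. M hides in environment $i$ with probability $h_i$ and attacks otherwise.

**Damage.** The *customer damage* and the *total damage* are
$$L(h)=\sum_{i,j}F_{ij}(1-h_i)h_j,\qquad T(h)=L(h)+\sum_i u_i(1-h_i).$$
M's utility is $T$ and AM's is $D-L$, as in [14, Section 6]. The total damage of a strategy $F$ is $\max_hT(h)$, and $V_*$ denotes its minimum over $F$. An *AM-optimal subgame perfect equilibrium (SPNE)* minimizes $L$ over pairs consisting of a strategy and a best response to it.

AM may also skip the sandbox. We treat this as a sandbox of an extra type with mass zero, in which M always hides. Hiding there is optimal for M anyway, so best responses remain best responses. Hence our lower bounds may assume that $F$ has row sums $d_i$. Our constructions never use types of mass zero.

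**The range of interest.** M can always obtain $U$ by attacking everywhere. If $D\le 1/2$, then [14, Theorem 3] gives an equilibrium with $T=U$ and $L=0$, which is optimal for both goals. From now on assume that
$$\varepsilon:=D-U>0,\qquad\text{and put}\quad \bar s:=\sqrt\varepsilon/2 .$$
Hiding with probability $t$ everywhere gives $T=U+\varepsilon t-Dt^2$. So $V_*=U+s_*^2$ for some $s_*>0$ with $s_*^2\ge\varepsilon^2/(4D)$.

**M's shortfall.** For $s>0$ and $A\subseteq N$, put
$$V=U+s^2,\qquad q_A=\sqrt{s^2+u(A)},\qquad \omega_A=s+q_A,\qquad \Delta_A=V+2s\omega_A-d(A).$$
Since $\omega_A^2=2s\omega_A+u(A)$, we also have $\Delta_A=V+\omega_A^2-e(A)$.

Suppose that $F$ has total damage at most $V$. Write $F[y]=\sum F_{ij}y_iy_j$ and $\gamma_j=\sum_iF_{ij}-u_j$. Define
$$R(h)=V-T(h)=s^2-\gamma\cdot h+F[h].$$
A set used as an argument stands for its indicator vector. Expanding the definitions gives
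$$0\le R(h)\le s^2+u\cdot h\qquad\text{for }h\in[0,1]^N,\tag{1}$$
$$R(\mathbf 1-y)=V-e\cdot y+F[y],\tag{2}$$
$$R(h+ty)=(1-t)R(h)+tR(h+y)-t(1-t)F[y].\tag{3}$$

**Lemma 1.** *Suppose that $F$ has total damage at most $V=U+s^2$.*

*(a) If $y\ge0$ and $h,h+y\in[0,1]^N$, then $\sqrt{F[y]}\le\sqrt{R(h)}+\sqrt{R(h+y)}$.*

*(b) If $y\in[0,1]^N$ and $F[y]\le a^2$ with $a\ge s$, then $\gamma\cdot y\le2sa$.*

*(c) For every $A$, we have $F[A]\le\omega_A^2$ and $g_A:=2s\omega_A-\gamma(A)\ge0$. Moreover,*
$$\Delta_A=R(A^c)+\omega_A^2-F[A]\ \ge\ R(A^c)+g_A\ \ge\ 0 .$$

*Proof.* By (3), $F[y]\le R(h)/t+R(h+y)/(1-t)$ for $0<t<1$. Taking the infimum over $t$ gives (a). Part (b) follows from $R(sy/a)\ge0$.

For (c), part (a) with $h=0$, together with (1), gives $F[A]\le\omega_A^2$. Then (b) gives $g_A\ge0$. The displayed equality is (2). The next inequality holds because $F[A]$ is at most the sum of the columns of $F$ in $A$, which is $u(A)+\gamma(A)$. ∎

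## 4 Minimizing Total Damage

We show that the achievable levels of total damage are described by two numbers. Call $(s,m)$ *admissible* if $0<s\le m\le\sqrt V$ and
$$d(A)+(m-q_A)_+^2\le U+2s^2+2sm\qquad\text{for all }A\subseteq N.\tag{4}$$

It suffices to check prefixes. Indeed, the left side is $d(A)$ plus a convex nonincreasing function of $u(A)$. Its tangent at a maximizing set has the form $d(A)-\lambda u(A)+\text{const}$ with $\lambda\ge0$, and a prefix maximizes this tangent.

Let $\chi(y)$ equal $0$ for $y\le0$, $y^2$ for $0\le y\le s$, and $2sy-s^2$ for $y\ge s$. This function is convex and nondecreasing, and $\chi(y)\le y_+^2$.

When $m\ge q_A$, inequality (4) reads $(m-\omega_A)^2\le\Delta_A$. When $m\le q_A$, it reads $2s(\omega_A-m)-s^2\le\Delta_A$. So (4) holds for $A$ exactly when $\Delta_A\ge0$ and
$$\mu_A\le m\le\omega_A+\sqrt{\Delta_A},\qquad\text{where}\quad 2s\mu_A=\sup_{0<t\le1}\big(2s\omega_A-ts^2-\Delta_A/t\big).\tag{5}$$
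Explicitly, $\mu_A=\omega_A-\sqrt{\Delta_A}$ if $\Delta_A\le s^2$, and otherwise the supremum is attained at $t=1$. The inequality $\mu_A\le m$ is equivalent to $\chi(\omega_A-m)\le\Delta_A$. Also,
$$d(A)-U-2s^2\ \le\ 2s\mu_A\ \le\ d(A)-U-s^2.\tag{6}$$
Let $m(s)$ be the maximum of $\mu_A$ over prefixes $A$.

### 4.1 What M Can Force

**Lemma 2.** *If $0<s\le\bar s$ and some strategy has total damage at most $U+s^2$, then $(s,m(s))$ is admissible.*

*Proof.* Every $\Delta_A$ is nonnegative by Lemma 1. By (6) with $A=N$, we have $2s\,m(s)\ge\varepsilon-2s^2\ge2s^2$. It remains to show that each lower bound $\mu_A$ is at most each upper bound on $m$.

*The bound $\sqrt V$.* Put $a=\sqrt{F[A]}\le\omega_A$. Lemma 1(a), applied between $A^c$ and $N$, gives $R(A^c)\ge(a-\sqrt V)_+^2$. The function $a^2-(a-\sqrt V)_+^2$ is nondecreasing for $a\ge0$. Therefore
$$\Delta_A=R(A^c)+\omega_A^2-a^2\ge(\omega_A-\sqrt V)_+^2\ge\chi(\omega_A-\sqrt V),$$
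which says that $\mu_A\le\sqrt V$.

*The bound from a prefix $A'$.* If $A\subseteq A'$, then $\mu_A\le\omega_A\le\omega_{A'}$. Otherwise $A'\subset A$, and we put
$$C=A\setminus A',\qquad\zeta=\omega_A-\omega_{A'},\qquad\kappa=\sqrt{F[C]},\qquad r=\sqrt{\Delta_{A'}} .$$
We claim that
$$g_A\ge\chi(\zeta)-\chi(\kappa).\tag{7}$$
This is trivial if $\zeta\le\kappa$.

Suppose that $\zeta\ge s$. We have $\gamma(C)\le s^2+\chi(\kappa)$: use $R(C)\ge0$ if $\kappa\le s$, and Lemma 1(b) otherwise. Since $\gamma(A')\le2s\omega_{A'}$, we get $g_A\ge2s\zeta-s^2-\chi(\kappa)$, which is (7).

Suppose finally that $\kappa<\zeta<s$. Put $p=\sqrt{R(C)}$, so that $\gamma(C)=s^2+\kappa^2-p^2$. Lemma 1(a) between $C$ and $A$, together with Lemma 1(c), gives
$$\sqrt{F[A']}\le\min(\omega_{A'},\,p+q_A)=\omega_{A'}-(s-\zeta-p)_+ .$$
This minimum is at least $s$, so Lemma 1(b) applies and yields
$$g_A\ge2s\zeta-s^2-\kappa^2+p^2+2s(s-\zeta-p)_+\ge2s\zeta-s^2-\kappa^2+(s-\zeta)^2=\zeta^2-\kappa^2.$$
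This proves (7).

Now apply Lemma 1(a) between $A^c$ and $A'^c$. Since $R(A'^c)\le r^2$, it gives $R(A^c)\ge\chi(\kappa-r)$. By Lemma 1(c), and because $\chi$ is convex and nondecreasing,
$$\Delta_A\ge\chi(\kappa-r)+\big(\chi(\zeta)-\chi(\kappa)\big)_+\ge\chi(\zeta-r).$$
This says that $\mu_A\le\omega_{A'}+\sqrt{\Delta_{A'}}$. ∎

### 4.2 The Ladder Strategy

AM divides the rungs of a continuous ladder among the types. In the main part of the strategy, a host draws one of its type's rungs and imitates the owner of a uniformly random higher rung. Each pair of rungs is then counted once, which produces a perfect square in M's shortfall.

Part (ii) of the next lemma lets AM choose where M hides. It is used in Sections 5 and 6.

**Lemma 3.** *Let $(s,m)$ be admissible.*

*(i) Some strategy has total damage at most $U+s^2$.*

*(ii) Let $H$ be a set of types of positive mass, with $e(H)<e(N)$. Suppose that (4) is an equality for some $A\supseteq H$, and that*
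$$\frac{e(S)}{2m}\le\min\Big(m+s,\ \omega_S,\ \sqrt{d(S)}\Big)\qquad\text{for all }S\subseteq H.\tag{8}$$
*Then the strategy in (i) can be chosen so that $T(x)=U+s^2$ for every $x\in[0,1]^N$ supported on $H$ with $e\cdot x=2sm$.*

*Proof.* Discard the types of mass zero. Put $k=m+s$ and $p_0=V-m^2\ge0$. On the line $[0,\,k+p_0/(2m)]$ define the densities
$$a(\tau)=2(k-\tau)_+,\qquad b(\tau)=2m-a(\tau).$$
The *ladder* is the part $[0,k]$, on which $b(\tau)=2(\tau-s)$. Write $a[J]$ and $b[J]$ for integrals over $J$. The whole line has $a$-mass $k^2$ and $b$-mass $U$. Note that $p_0+k^2$ is the right side of (4).

*Step 1: dividing the line.* We partition the line into finite unions of intervals $J_i$, and split a reserve $p_0$ into amounts $\alpha_i\ge0$, so that
$$b[J_i]=u_i,\qquad d_i':=\alpha_i+a[J_i]\ge d_i .\tag{9}$$
We serve the types one at a time. Each receives an interval, and the remaining line is glued together. At any stage, let $N'$ be the unserved types and $p$ the remaining reserve.

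The function $B(\tau)=b[0,\tau]$ on the remaining line is convex. It starts at $0$ and ends at $u(N')$. Hence $\psi(y)=\max\{\tau:B(\tau)\le y\}$ is continuous on $[\min B,u(N')]$, and $B(\psi(y))=y$.

We maintain the invariant that every $S\subseteq N'$ has a *witness*, meaning a point $\tau$ with
$$B(\tau)\le u(S),\qquad p+a[0,\tau]\ge d(S).$$
If $S$ has any witness, then $\psi(u(S))$ is one. Initially, $\min(\omega_S,k)$ is a witness by (4).

To serve type $i$, consider the intervals $[l,\psi(B(l)+u_i)]$ for $0\le l\le l^*:=\psi(u(N')-u_i)$. They move continuously, and each has $b$-mass $u_i$. So one of three cases occurs.

1. Some interval has $b$-mass $u_i$ and $a$-mass $d_i$. Give any such interval to $i$.
2. All the intervals above have $a$-mass below $d_i$. Give $i$ the one with $l=0$, and take the deficit from the reserve. The witness for $\{i\}$ shows that the reserve suffices.
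3. All of them have $a$-mass above $d_i$. Give $i$ the one with $l=l^*$.

Let $[l,r]$ be the chosen interval, and take $S\subseteq N'\setminus\{i\}$. Put $\tau=\psi(u(S))$ and $\tau'=\psi(u(S)+u_i)$.

If $\tau\le l$ and the reserve was untouched, then $\tau$ remains a witness for $S$. This covers case 3. If $\tau'\ge r$ and $d_i'=d_i$, then the image of $\tau'$ after gluing is a witness for $S$. This covers case 2. In case 1 one of these two arguments applies, because $\tau>l$ implies $B(l)\le u(S)$ by convexity, and hence $\tau'\ge r$.

So the invariant is preserved. The last type takes the remaining line and reserve, and (9) follows.

*Step 2: the strategy.* Let $K_i=J_i\cap[0,k]$, let $w_i$ be its length, and let $\beta_i=b[J_i\setminus K_i]\ge0$. Then $\sum_i\beta_i=p_0$. Define
$$F'_{ij}=2\,\mathrm{area}\{(\sigma,\tau)\in K_i\times K_j:\sigma<\tau\}+\alpha_i\beta_j/p_0 .$$
Terms divided by $p_0$ are omitted if $p_0=0$. Row $i$ of $F'$ sums to $d_i'$, and column $j$ sums to $u_j+2sw_j$. Moreover, $F'[h]=(w\cdot h)^2+(\alpha\cdot h)(\beta\cdot h)/p_0$.

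Scale row $i$ down to have sum $d_i$, and call the resulting strategy $F$. Then
$$U+s^2-T(h)=(w\cdot h-s)^2+\frac{(\alpha\cdot h)(\beta\cdot h)}{p_0}+\sum_{i,j}(F'_{ij}-F_{ij})(1-h_i)h_j.\tag{10}$$
All three terms are nonnegative, which proves (i).

*Step 3: placing $H$.* Serve the types in $H$ first. We claim that each $i\in H$ can be served by case 1 inside the ladder. Slide a window of length $e_i/(2m)$ along the remaining ladder; by (8) there is room. Since $a+b=2m$, it suffices to find a position with $a$-mass $d_i$.

An earlier piece has no remaining point inside its span. So the leftmost window and the pieces of some set $S'$ of earlier types together form an initial segment $[0,y]$ of the original ladder. Here $y=e(S)/(2m)$, where $S=S'\cup\{i\}$. By (8), $b[0,y]=y^2-2sy\le u(S)$. Thus this window has $b$-mass at most $u_i$, and hence $a$-mass at least $d_i$.

Likewise, the rightmost window completes a final segment $[k-y,k]$ belonging to some $S\subseteq H$. This segment has $a$-mass $y^2\le d(S)$, so the window has $a$-mass at most $d_i$. Continuity proves the claim.

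Since $e(H)<e(N)$, the last type served is outside $H$. Therefore $w_i=e_i/(2m)$ and $\beta_i=0$ on $H$, and the first two terms of (10) vanish at $h=x$.

*Step 4: the third term.* Let $A\supseteq H$ give equality in (4). If $q_A\ge m$, then $d(A)=p_0+k^2=d'(N)$, so $F=F'$.

Otherwise $\omega_A<k$. The set $J=\bigcup_{i\in A}J_i$ satisfies
$$b[J]=b[0,\omega_A],\qquad a[J]\ge d(A)-p_0=a[0,\omega_A].$$
For $\lambda=a(\omega_A)/b(\omega_A)$, the function $a-\lambda b$ is positive before $\omega_A$ and negative after it. Hence $J=[0,\omega_A]$ up to a null set. It follows that $d'(A)\le d(A)$, so no row in $A$ was scaled down. For $i\notin A$ and $j\in H$, the set $K_i$ lies to the right of $K_j$, so $F'_{ij}=0$. The third term of (10) therefore vanishes at $x$. ∎

**Theorem 1.** *In every setting with $D>1/2$, the minimum total damage is*
$$V_*=U+\min\{s^2:(s,m)\text{ is admissible for some }m\}.$$
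*For rational inputs, whether $V_*$ is at most a given rational number can be decided in polynomial time. For any $0<\eta<1$, a strategy with total damage at most $V_*+\eta$ can be constructed with $\mathrm{poly}(n,\log(1/\eta))$ arithmetic operations and square roots.*

*Proof.* The pair $(\bar s,\bar s)$ is admissible, since (4) then reads $d(A)\le D$. So $s_*\le\bar s$ by Lemma 3, and the formula follows from Lemmas 2 and 3.

To test a value $s\le\bar s$, intersect $[s,\sqrt V]$ with the $n+1$ intervals (5). For rational $s^2$, this only compares algebraic numbers of bounded degree, which takes polynomial time. Bisection then locates $s_*^2$. In Lemma 3, each type is served by solving piecewise quadratic equations with $O(n)$ pieces. ∎

For $D=1$, admissibility forces $m=s$ and $4s^2\ge1$. This recovers the value $1/4$ from [14].

## 5 SPNE When Types Are Small

We now turn to AM's own objective. If $F$ has total damage exactly $U+s^2$ and $x$ is a best response, then
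$$L(x)=s^2+u\cdot x.\tag{11}$$
So at a fixed level of total damage, AM wants M to hide on as few undefended machines as possible. The next lemma shows how much hiding is unavoidable. Write $x_A$ for $x$ with its coordinates outside $A$ set to zero.

**Lemma 4.** *Let $F$ have total damage exactly $U+s^2$, and let $x$ be a best response. For every set $A$, with $v=u\cdot x_{A^c}$,*
$$\gamma\cdot(\mathbf 1_A-x_A)\le2sq_A+v\qquad\text{and}\qquad e\cdot x_A+2v\ge2s\mu_A .$$

*Proof.* Put $y=\mathbf 1_A-x_A$. Since $R(x)=0$, Lemma 1(a) and (1) give $F[y]\le R(x+y)\le q_A^2+v$. Lemma 1(b) then gives $\gamma\cdot y\le2s\sqrt{q_A^2+v}\le2sq_A+v$, which is the first claim.

From $R(x_A)\ge0$ we now obtain
$$F[x_A]\ge\gamma(A)-\gamma\cdot y-s^2\ge s^2-g_A-v.$$
Apply (3) from $\mathbf 1_{A^c}$ in the direction $x_A$, and use $R(A^c)\le\Delta_A-g_A$. For $0<t\le1$,
$$R(\mathbf 1-y)\ge(1-t)F[x_A]-(1/t-1)R(A^c)\ge(1-t)s^2-(1/t-1)\Delta_A-v.$$
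On the other hand, (2) gives
$$R(\mathbf 1-y)\le V-e(A)+e\cdot x_A+q_A^2+v=\Delta_A-2s\omega_A+s^2+e\cdot x_A+v.$$
Hence $e\cdot x_A+2v\ge2s\omega_A-ts^2-\Delta_A/t$. Take the supremum over $t$. ∎

For $z\le1$, let $\ell(z)$ be the undefended mass among the best-covered fraction $z$ of machines:
$$\ell(z)=\min\{u\cdot x:\ x\in[0,1]^N,\ e\cdot x\ge z\}.$$
This function is convex and nondecreasing, and it is zero for $z\le0$. The *greedy* minimizer fills the types in order of decreasing coverage.

Suppose that $0<z<\varepsilon$, and let $c$ be the coverage of the last type used. Then $D\le z+c(1-z)$, so
$$2c-1\ge\varepsilon-z>0.\tag{12}$$
Thus $\ell$ has slope less than $1/2$ below $\varepsilon$. In that range, $\ell$ is unchanged if we replace each $e_i$ by $\max(e_i,2u_i)$, because the affected types then have cost ratio $1/2$ and still go unused.

For $s_*\le s\le\bar s$, define
$$z(s)=2s\,m(s),\qquad\Lambda(s)=s^2+\ell(z(s)).$$
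By (6), $\varepsilon/2\le z(s)\le\varepsilon-s^2$. Call a setting *fine-grained* if $e_i\le(D-1/2)^2=\varepsilon^2/4$ for every type with coverage above $1/2$.

**Theorem 2.** *Let $D>1/2$.*

*(a) Suppose that a strategy has total damage $U+s^2$. Every best response has $L\ge\Lambda(s)$ if $s\le\bar s$, and $L>\Lambda(\bar s)$ otherwise.*

*(b) $\Lambda$ is a convex function of $\delta=s^2$.*

*(c) In a fine-grained setting, each $s\in[s_*,\bar s]$ is realized by a ladder strategy with total damage $U+s^2$ and a best response with $L=\Lambda(s)$. Hence AM's utility in an AM-optimal SPNE is $D-\min_{s_*\le s\le\bar s}\Lambda(s)$.*

*Proof.* (a) Lemma 4 gives $\sum_i\max(e_i,2u_i)x_i\ge2s\,m(s)$. For $s\le\bar s$, this implies $u\cdot x\ge\ell(z(s))$, and (11) applies.

For $s>\bar s$, Lemma 4 with $A=N$ and (6) give $L\ge s^2+\ell(\varepsilon-2s^2)$. This expression is strictly increasing in $s$. At $\bar s$ it equals $\Lambda(\bar s)$, because $m(\bar s)=\bar s$.

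(b) The function $P_A(\delta)=2s\omega_A=2\delta+2\sqrt{\delta(\delta+u(A))}$ is concave. By (5),
$$2s\mu_A=\sup_{0<t\le1}\Big(\frac{d(A)-U}{t}-\Big(t+\frac1t\Big)\delta-\Big(\frac1t-1\Big)P_A(\delta)\Big).\tag{13}$$
So $z$ is convex in $\delta$, and therefore so is $\Lambda$.

(c) Put $m=m(s)$ and $z=z(s)$. The pair $(s,m)$ is admissible by Lemma 2. Let $x$ be the greedy minimizer for $\ell(z)$, let $H$ be its support, and let $c$ be the least coverage in $H$. We check the hypotheses of Lemma 3(ii).

A prefix $A$ with $\mu_A=m$ gives equality in (4). It has $e(A)>z$ by (6), so $H\subseteq A$.

By (12), the last type in $H$ has coverage above $1/2$, so $e(H)<z+\varepsilon^2/4$. This is at most $1$, because $z\le\varepsilon-s^2$ and $s^2\ge\varepsilon^2/4$. It is also at most $(1+\varepsilon/2)z$. Hence, for $S\subseteq H$,
$$\frac{e(S)}{2m}\le(1+\varepsilon/2)s\le2s\le\min(m+s,\omega_S).$$
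By (12), and since $\varepsilon/2\le z\le\varepsilon$,
$$2zc\ge z(1+\varepsilon-z)\ge\frac\varepsilon2\Big(1+\frac\varepsilon2\Big)\ge2s^2\Big(1+\frac\varepsilon2\Big).$$
Thus $e(S)/(2m)\le zc/s=2mc$, and so $(e(S)/2m)^2\le c\,e(S)\le d(S)$. This proves (8).

Lemma 3(ii) now makes $x$ a best response with $T(x)=U+s^2$, and (11) gives $L(x)=\Lambda(s)$. ∎

**Example 1 (the goals conflict).** Take a set $A$ of forty types, each with mass $0.019$ and defended mass $0.016$. Add one undefended type of mass $0.24$. Then $D=0.64$ and $u(A)=0.12$, and the setting is fine-grained.

At $s=0.2$ we have $\omega_A=0.6$ and $\Delta_A=0$. The pair $(0.2,0.6)$ is admissible, and $\Delta_A<0$ for smaller $s$. So $V_*=0.4$. Every strategy that attains this value has customer damage at least
$$\Lambda(0.2)=0.04+\tfrac3{19}\cdot0.24>0.0778.$$
At $s^2=0.042$, we have $z(s)\approx0.2060$ and $\Lambda(s)<0.0746$. So no AM-optimal SPNE minimizes total damage.

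For comparison, the Existence strategy recommended in [14] is $\pi^i_j=e_j$. Here it gives total damage about $0.429$ and customer damage about $0.114$. ■

**Theorem 3.** *In a fine-grained setting with $D>1/2$, every AM-optimal SPNE has total damage at most $\frac{20}{19}V_*$.*

*Proof.* By Theorem 2, the total damage is $V=U+\delta$, where $\delta=s^2\le\bar s^2$ minimizes $\Lambda$. We may assume that $\delta>\delta_*:=s_*^2$. For every $A$, we have $P_A'=2+q_A/s+s/q_A\ge4$. Since $\Delta_A\ge0$ at $\delta_*$,
$$\Delta_A\ge5(\delta-\delta_*)>0.\tag{14}$$

Each function (13) is therefore differentiable at $\delta$. Its derivative is $-G_A$, where
$$G_A=t+1/t+(1/t-1)P_A',\qquad t=\min(1,\sqrt{\Delta_A}/s).$$
Let $\theta<1/2$ be the right slope of $\ell$ at $z=z(s)$. The left derivative of $\Lambda$ at $\delta$ is $1-\theta G_A$ for some prefix $A$ with $\mu_A=m:=m(s)$. It is nonpositive, so $\theta G_A\ge1$. In particular $t<1$.

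Put $\sigma=q_A/s\ge1$ and $v=1-t$, so that $m=s(\sigma+v)$. Expanding gives
$$G_A=\frac{(\sigma+v)(1+\sigma v)+\sigma}{\sigma(1-v)}\le\frac{(\sigma+v)(2+\sigma v)}{\sigma(1-v)} .$$
Since $V\ge m^2$,
$$e(A)-z=V+\omega_A^2-\Delta_A-2sm\ge2s^2\sigma(\sigma+v).$$
Beyond its first $z$ units of mass, the prefix $A$ has undefended fraction at least $\theta$. So $\theta(e(A)-z)\le u(A)=s^2(\sigma^2-1)$. Combining these bounds,
$$1\le\frac{(\sigma^2-1)(2+\sigma v)}{2\sigma^2(1-v)} .$$
The right side is nondecreasing in $v$. If $v<(2-\sigma)/3$, it is therefore at most
$$\frac{\sigma-1}{\sigma^2}\cdot\frac{6+2\sigma-\sigma^2}{2}\le\frac14\cdot\frac72<1,$$
a contradiction. Hence $\sigma+v\ge2t$. By (14),
$$V\ge m^2\ge4t^2s^2=4\Delta_A\ge20(V-V_*). \qquad ∎$$

## 6 Hardness of SPNE When Types Can Be Large

Condition (8) limits the total mass of the types in which M hides, including a type in which it hides only occasionally. With a large type present, this becomes a packing constraint.

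**Theorem 4.** *Given a rational setting and a rational $L_0$, it is NP-hard to decide whether an AM-optimal SPNE has $L\le L_0$. This holds even when $D=9/14$.*

*Proof.* We reduce from Partition: given positive integers $\nu_i$ with sum $W$, is there a subset with sum $W/2$? Lemmas 1–4 do not use $e(N)=1$, so we scale the total mass to $28$.

Let $\tau=c_0/W$ and $\xi=\tau^4$, where $c_0>0$ is a sufficiently small absolute rational constant. Put $\theta=0.15+5.2\xi$. The types are as follows.

| Type | Mass | Undefended mass |
|---|---|---|
| item $i$ | $e_i=5.2\,\nu_i/W$ | $(\theta-20\xi)e_i$ |
| large type $j$ | $14.8$ | $14.8\,\theta$ |
| outer type $o$ | $8$ | $7$ |

Let $A=N\setminus\{o\}$. Then $u(A)=3$, $d(A)=17$, $U=10$ and $D=18$. Put $L_0=1+6\theta-52\xi$. With $X=\sum_{\text{items}}e_ix_i$, equation (11) becomes
$$L=s^2+\theta\,e\cdot x-20\xi X+(7-8\theta)x_o.\tag{15}$$

*A partition gives $L\le L_0$.* The pair $(1,3)$ is admissible. Indeed, the right side of (4) is $18$, equality holds for $A$ and $N$, and a set of items has left side at most $5.2+4$.

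Let $P$ be a set of items with $e(P)=2.6$, and let $H=P\cup\{j\}$. For $S\subseteq H$, put $y=e(S)/6\le2.9$. Then $y^2\le4.8y\le d(S)$. If $j\notin S$, then $y\le2\le\omega_S$. If $j\in S$, then $u(S)\ge0.15\,e(S)=0.9y\ge y^2-2y$, so again $y\le\omega_S$.

Thus Lemma 3(ii) applies. It makes $x=\mathbf 1_P+(3.4/14.8)\mathbf 1_{\{j\}}$ a best response, and (15) gives $L=L_0$.

*$L\le L_0$ gives a partition.* Let $F$ be any strategy, with total damage $10+s^2$, and let $x$ be a best response with $L\le L_0$. All constants in $O(\cdot)$ below are absolute.

The condition $\Delta_A\ge0$ forces $s\ge1$. Lemma 4 for the set $N$, together with (6), gives $e\cdot x\ge8-2s^2$. By (15),
$$(1-2\theta)(s^2-1)+\theta(e\cdot x-8+2s^2)+(7-8\theta)x_o\le20\xi(X-2.6).$$
The three terms on the left are nonnegative, and $X\le5.2$. Therefore
$$X\ge2.6,\qquad s=1+O(\xi),\qquad e\cdot x=6+O(\xi),\qquad x_o=O(\xi).$$

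It follows that $\Delta_A=O(\xi)$. Lemma 1(c) then gives $R(A^c)=O(\xi)$, $F[A]=9+O(\xi)$ and $\gamma(A)=6+O(\xi)$. Consequently $R(\frac13\mathbf 1_A)=O(\xi)$ as well.

Let $0\le y\le\mathbf 1_A$, and let $h$ be $\mathbf 1_{A^c}$ or $\frac13\mathbf 1_A$. From $R(h+\sqrt\xi\,y)\ge0$ we get $\nabla R(h)\cdot y\ge-O(\sqrt\xi)$. The gradient is affine, with $\nabla R(0)=-\gamma$ and $\nabla R(\mathbf 1)=e$. So
$$(e-3\gamma)\cdot y=\Big(3\nabla R(\tfrac13\mathbf 1_A)+\nabla R(\mathbf 1_{A^c})\Big)\cdot y\ge-O(\sqrt\xi).\tag{16}$$

The first inequality of Lemma 4 gives $\gamma\cdot x_A\ge2-O(\xi)$, and hence $(e-3\gamma)\cdot x_A\le O(\xi)$. Let $H=\{i\in A:x_i\ge\tau\}$. Apply (16) to $y=x_A-\tau\mathbf 1_H$, divide by $\tau$, and use Lemma 1(c):
$$e(H)\le3\gamma(H)+O(\tau)\le6+6\sqrt{1+0.15\,e(H)}+O(\tau).$$
The function $E-6-6\sqrt{1+0.15E}$ vanishes at $17.4$ and has slope at least $0.55$ for $E\ge0$. So $e(H)\le17.4+O(\tau)$.

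Since $14.8\,x_j\ge6-5.2-O(\xi)$, we have $j\in H$. The set $P$ of items in $H$ therefore satisfies $e(P)\le2.6+O(\tau)$. It also satisfies $e(P)\ge X-5.2\tau\ge2.6-5.2\tau$. Thus the integer $2\sum_{i\in P}\nu_i-W$ has absolute value $O(c_0)$. For small enough $c_0$ it is zero. ∎

## 7 Guidelines for AM

The following guidelines apply when AM knows $e$ and $d$ and can tailor the sandbox to the host.

- If $D\le1/2$, the Undefended strategy of [14] serves both goals.
- If $D>1/2$ and the goal is to protect all machines, use the ladder for $(s_*,m(s_*))$. Its guarantee holds against every response, however M breaks ties.
- If $D>1/2$, the setting is fine-grained and the goal is to protect customers, minimize $\Lambda$ and use the ladder from Theorem 2. Total damage then exceeds the minimum by less than $5.3\%$.

## 8 Conclusions and Future Work

For a sophisticated AM, minimizing total damage has an exact and efficiently computable solution in every setting. Minimizing customer damage is NP-hard in general. In fine-grained settings it is a convex problem, and its solution nearly minimizes total damage.

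Several questions remain. We do not claim that $20/19$ is tight, and we have not proved it outside fine-grained settings. The reduction in Theorem 4 uses exponentially small gaps, so it leaves room for an approximation scheme. Theorem 2(c) uses the favorable tie-breaking of [14], and the trade-off under adversarial tie-breaking is open. It would also be natural to let users choose whether to install AM, as in models of interdependent security [7].

## References

[1] K. Anstreicher and S. Burer. Computable representations for convex hulls of low-dimensional quadratic forms. *Mathematical Programming*, 2010.

[2] J. Aspnes, K. Chang and A. Yampolskiy. Inoculation strategies for victims of viruses and the sum-of-squares partition problem. *Journal of Computer and System Sciences*, 2006.

[3] M. Beiglböck and N. Juillet. On a problem of optimal transport under marginal martingale constraints. *Annals of Probability*, 2016.

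[4] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.

[5] A. Bulazel and B. Yener. A survey on automated dynamic malware analysis evasion and counter-evasion. *ROOTS*, 2017.

[6] E. O. Chen, A. Ghersengorin and S. Petersen. Imperfect recall and AI delegation. Global Priorities Institute Working Paper 30-2024.

[7] H. Kunreuther and G. Heal. Interdependent security. *Journal of Risk and Uncertainty*, 2003.

[8] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[9] D. Koller and N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior*, 1992.

[10] D. Korzhyk, Z. Yin, C. Kiekintveld, V. Conitzer and M. Tambe. Stackelberg vs. Nash in security games. *Journal of Artificial Intelligence Research*, 2011.

[11] H. G. Landau. On dominance relations and the structure of animal societies III. *Bulletin of Mathematical Biophysics*, 1953.

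[12] R. MacQueen, N. Bombardieri, J. R. Wright and K. Ali. Game-theoretic malware detection. arXiv:2012.00817.

[13] M. Piccione and A. Rubinstein. On the interpretation of decision problems with imperfect recall. *Games and Economic Behavior*, 1997.

[14] S. Sikdar, S. Ruan, Q. Han, P. Pitimanaaree, J. Blackthorne, B. Yener and L. Xia. Anti-malware sandbox games. *AAMAS*, 2022. arXiv:2202.13520.

[15] E. Tewolde, C. Oesterheld, V. Conitzer and P. W. Goldberg. The computational complexity of single-player imperfect-recall games. arXiv:2305.17805.

[16] E. Tewolde, B. H. Zhang, I. Anagnostides, T. Sandholm and V. Conitzer. Decision making under imperfect recall: Algorithms and benchmarks. arXiv:2602.15252.
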